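# Rank Collapse in Non-Linear Graph Neural Networks: Exact Rates at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank collapse of normalized node representations is known for linear graph convolutions and for non-linear ones with non-negative weights. We prove it for ReLU and leaky ReLU networks of finite width with random weights of both signs. The reason is that, after finitely many layers, all nodes share one activation pattern in every further layer. For leaky ReLU, the rank collapses to one almost surely under any non-negative aggregation, whatever the multiplicity of its dominant eigenvalue. We determine the exact exponential rate of every singular value and show that over-smoothing has the exact rate $|\lambda_2|/\lambda_1$. For Gaussian weights, we add finite-depth bounds that include ReLU. On $n$ nodes and at width $d\gtrsim\log^2 n$, collapse takes $O(d\log d)$ layers on every graph.

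## 1 Introduction

Deep graph neural networks (GNNs) tend to lose the information that distinguishes their nodes. Roth and Liebig [1] traced this loss to *rank collapse*. According to their main result (Theorems 5.4 and 6.1 in [1]), the normalized iterates of the linear convolution $X\mapsto AXW$ approach the dominant eigenspace of $A$ in probability. The limiting rank is then at most the joint multiplicity of the dominant eigenvalues. For non-linear models, their evidence is experimental.

Later work established almost sure convergence and its exact rate for linear models [5, 6]. For non-linear models, the available results require non-negative weights [6] or concern a ratio of expectations [8]. They leave open what happens to a single network with a standard activation and a standard initialization. The difficulty is that an activation function does not preserve the invariant subspaces used in the linear theory.

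This work answers the question using convex cones. A non-negative aggregation keeps the node representations inside every convex cone that contains them. With positive probability, a narrow cone is never cut by any later neuron, so the rest of the network is linear on it. Our contributions are:

- For leaky ReLU, every width $d\ge2$ and every input, the network almost surely becomes linear on the node representations after finitely many layers. The rank then collapses to one, with no assumption on connectivity or spectrum (Theorems 4.3 and 5.1).
- We find the exact rates. For generic inputs, the $i$-th singular value changes by the factor $|\lambda_i|e^{\gamma_i}$ per layer, where $\gamma_1>\dots>\gamma_d$ do not depend on the graph. Over-smoothing has rate $|\lambda_2|/\lambda_1$ (Theorem 5.2).
- For Gaussian weights, we prove finite-depth bounds for both ReLU and leaky ReLU (Theorems 6.2 and 6.3). They rest on a comparison inequality that holds at every width (Proposition 6.1).

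## 2 Preliminaries

**Notation.** There are $n\ge2$ nodes and $d\ge2$ features. Node representations are the rows of $X\in\mathbb R^{n\times d}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $|\lambda_1|\ge|\lambda_2|\ge\cdots$ for the eigenvalues of an aggregation matrix $A$. For a unit vector $e$ and $r\le\sqrt2$, the set
$$\mathcal C(e,r)=\{ty:\ t\ge0,\ \|y\|=1,\ \|y-e\|\le r\}$$
is a convex cone.

**Graph neural networks.** For a fixed input $X_0$, we study
$$X_{k+1}=\phi(A_kX_kW_k),\qquad \phi(t)=\max(t,\alpha t),\qquad 0\le\alpha<1. \tag{1}$$
The case $\alpha=0$ is ReLU, and $\alpha>0$ is leaky ReLU. We assume the following throughout.

- **Weights.** The entries of all $W_k\in\mathbb R^{d\times d}$ are i.i.d. with finite variance. Their density $f$ is even, bounded, and bounded away from zero near the origin. This includes the Gaussian and uniform versions of the Glorot and He initializations, at any scale.
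- **Aggregations.** Each $A_k\in\mathbb R^{n\times n}$ has non-negative entries. There is a filtration $(\mathcal F_k)$ such that $A_0,\dots,A_k,W_0,\dots,W_{k-1}$ are $\mathcal F_k$-measurable and $W_k$ is independent of $\mathcal F_k$.

This covers the graph convolutional network (GCN), sum and mean aggregation, random edge dropping, and single-head attention whose scores have their own parameters.

**Measures of collapse.** Let $\Theta(X)$ be the largest angle between non-zero rows of $X$, with $\Theta(0)=0$. If $\Theta(X)<\pi/2$, projecting all rows onto the direction of one of them gives
$$\sum_{i\ge2}\sigma_i(X)^2\le\tan^2\Theta(X)\;\sigma_1(X)^2. \tag{2}$$
Thus $\Theta\to0$ implies collapse to rank one.

A non-negative matrix is *primitive* if one of its powers is entrywise positive. It then has a positive unit eigenvector $v$ for $\lambda_1>|\lambda_2|$. We measure over-smoothing by
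$$\mu(X)=\frac{\|JX\|_F}{\|X\|_F},\qquad J=I-vv^T,\qquad \mu(0)=0.$$
For the GCN, the Dirichlet energy of $X/\|X\|_F$ lies between $(1-|\lambda_2|)\mu(X)^2$ and $2\mu(X)^2$.

## 3 Related Work

**Over-smoothing and rank collapse in GNNs.** The bounds in [2, 3, 4] allow activation functions, but concern unnormalized representations and restrict the size of the weights. Roth and Liebig [1] pointed out that such decay may only reflect a vanishing norm, and analyzed the normalized linear iteration. For linear networks with i.i.d. weights, Chen et al. [5] proved $\mu(X_l)^{1/l}\to|\lambda_2|/\lambda_1$ for almost every input. Zhang et al. [6] proved that the numerical rank tends to one for linear networks and, using the Hilbert metric on the positive cone, for non-linear networks with non-negative weights. Wang et al. [7], following [3], describe normalized smoothness under ReLU and leaky ReLU as an open problem.

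The closest result for signed weights is due to DeZoort and Hanin [8]. For Gaussian ReLU networks, they show that the expected energy outside the dominant eigenspace is an exponentially small fraction of the expected total energy. This does not determine the behavior of one network, because at fixed width typical norms are exponentially smaller than their root mean square (see [11]).

**Deep random networks without a graph.** Labatie [9] described the convergence of deep ReLU networks to one-dimensional signals and observed that their units become always active or always inactive. We prove that this happens exactly and permanently, also in the presence of aggregation. Our sign symmetrization is that of Hanin and Nica [10]. Kogler et al. [11] obtained the growth exponent of a single input under leaky ReLU, and our assumption on the weights is a symmetric version of theirs. Haas et al. [12] study Lyapunov spectra of gated matrix products. Angles between inputs in joint depth and width limits are studied in [13, 14].

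## 4 Understanding Non-Linear Graph Convolutions using Cones

Call a vector *mixed* if it has both a positive and a negative entry. Layer $k$ is *locked* if no column of $A_kX_kW_k$ is mixed. In a locked layer, each neuron applies the same slope to all nodes. The *locking time* $T$ is the smallest $k$ such that all layers $k,k+1,\dots$ are locked.

Let $W$ have the law of $W_0$. Let $D$ be an independent diagonal matrix whose diagonal entries are i.i.d. uniform on $\{1,\alpha\}$, and put $B=WD$. For $\alpha>0$, products of independent copies of $B$ have distinct Lyapunov exponents $\gamma_1>\dots>\gamma_d$ (Appendix A.1). All proofs are in Appendix A.

The slopes in a layer depend on its weights, but a change of column signs removes this dependence. Let $S_0=I$, and let $S_1,S_2,\dots$ be i.i.d. uniform diagonal sign matrices, independent of everything else.

**Lemma 4.1** (Locked layers act as independent linear layers.) *Let $x_k$ be non-zero $\mathcal F_k$-measurable row vectors. Let $D_k$ be diagonal, with entry $1$ where $x_kW_k$ is positive and $\alpha$ elsewhere. Then the matrices $B_k=S_kW_kD_kS_{k+1}$ are i.i.d. copies of $B$, and $(B_j)_{j\ge k}$ is independent of $(\mathcal F_k,S_0,\dots,S_k)$.*

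*If $x_k$ is a non-zero row of $A_kX_k$ whenever one exists, then almost surely every locked layer satisfies*
$$X_{k+1}S_{k+1}=A_k(X_kS_k)B_k. \tag{3}$$

Next, the non-linearity can fold any configuration of nodes into a narrow cone.

**Lemma 4.2** (Narrow cones are reachable from every state.) *For each $r\in(0,1)$ there is $p=p(n,d,\alpha,f,r)>0$ such that, for every $k$,*
$$\mathbb P\big(\text{all rows of }X_{k+2}\text{ lie in }\mathcal C(\mathbf 1/\sqrt d,r)\ \big|\ \mathcal F_k\big)\ge p.$$

A narrow cone shrinks exponentially under the linear dynamics, while the neurons' hyperplanes approach it only at a polynomial rate. It therefore has a positive chance of never being cut. Lemma 4.2 supplies infinitely many such chances.

**Theorem 4.3** (The network locks after finitely many layers.) *Let $0<\alpha<1$. For every input, $T<\infty$ almost surely.*

*More precisely, there is $r>0$ such that, almost surely, there are $k\ge T$ with $X_k\ge0$ entrywise and invertible matrices $P_m$ satisfying*
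$$X_{k+m}=M_mP_m,\qquad M_m=A_{k+m-1}\cdots A_kX_k,\qquad \tfrac1m\log\sigma_i(P_m)\to\gamma_i.$$
*For all large $m$, the matrix $P_m$ has a top left singular vector $u_m$ with $y\cdot u_m\ge r\|y\|$ for every row $y$ of $M_m$.*

Randomness cannot be dropped. Suppose that $Az=\lambda z$ with $\lambda>0$ and $z$ mixed. For $X_0=[\phi(z),\phi(-z)]$ and $W_k=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, every $X_k$ is a positive multiple of the rank-two matrix $X_0$.

## 5 Rank Collapse and Over-Smoothing in the Limit

### 5.1 Arbitrary Non-Negative Aggregations

**Theorem 5.1** (The rank always collapses to one.) *Let $0<\alpha<1$. For every input, almost surely,*
$$\limsup_{l\to\infty}\Theta(X_l)^{1/l}\le e^{\gamma_2-\gamma_1}<1.$$

By (2), this replaces the multiplicity bound of [1] by one. It applies to disconnected and bipartite graphs, and even to $A=I$, where the multiplicity bound is vacuous.

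### 5.2 Exact Rates for a Fixed Aggregation

Call $A$ *admissible* if it is invertible, or if $A=\Gamma A'\Gamma^{-1}$ with $A'$ symmetric and $\Gamma$ positive diagonal. Sum, mean and GCN aggregation on undirected graphs are admissible. The following is our main result.

**Theorem 5.2** (All rates are determined.) *Let $0<\alpha<1$, and let $A_k=A$ be a fixed non-negative matrix. If $A$ is admissible, then for Lebesgue-almost every $X_0$, almost surely,*
$$\lim_{l\to\infty}\sigma_i(X_l)^{1/l}=|\lambda_i|\,e^{\gamma_i}\qquad(1\le i\le\min(n,d)), \tag{4}$$
*and, if $A$ is also primitive,*
$$\lim_{l\to\infty}\mu(X_l)^{1/l}=\frac{|\lambda_2|}{\lambda_1}. \tag{5}$$
*For every $X_0$, and without admissibility, both statements hold almost surely with "$\limsup\ \le$" in place of "$\lim\ =$".*

Equation (5) extends the linear rate of [5] to leaky ReLU. Neither the slope, the width nor the weight distribution changes it. In particular, the normalized Dirichlet energy of a GCN with primitive $A$ has exact rate $|\lambda_2|^2$. Unlike in the linear case, inputs orthogonal to the dominant eigenvector also over-smooth.

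Equation (4) shows that $\sigma_2/\sigma_1$ has rate $e^{\gamma_2-\gamma_1}|\lambda_2|/\lambda_1$. Rank collapse is therefore strictly faster than over-smoothing whenever $\lambda_2\ne0$. The choice $A=I$ shows that Theorem 5.1 is sharp.

### 5.3 Attention

**Proposition 5.3** (Non-linear attention over-smooths.) *Let $0<\alpha<1$ and $v=\mathbf 1/\sqrt n$. Let $A^\circ$ be a $0/1$ matrix whose $s$-th power is entrywise positive. Suppose that every $A_k$ is row-stochastic and $A_k\ge\epsilon A^\circ$ entrywise, for a fixed $\epsilon>0$. Then for every input, almost surely,*
$$\mu(X_l)=O\big((1-n\epsilon^s)^{l/s}\big).$$

This is a non-linear and almost sure counterpart of Proposition 5.7 in [1].

## 6 Collapse at Finite Depth

A ReLU network of fixed width eventually outputs zero, because some layer after the first has only negative weights. Meaningful statements about ReLU must therefore concern finite depth. In this section, the weights are centered Gaussian and $0\le\alpha<1$.

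We track the probability that a new neuron separates the nodes,
$$U(X)=\mathbb P_g(Xg\text{ is mixed}),\qquad g\sim N(0,I_d).$$
Two rows at angle $\vartheta$ are separated with probability $\vartheta/\pi$, so $\Theta\le\pi U$. Non-negative matrices map unmixed vectors to unmixed vectors, so $U(AX)\le U(X)$. The rest of the layer does not increase $U$ on average.

**Proposition 6.1** (The separation probability is a supermartingale.) *For every $Y\in\mathbb R^{n\times d}$,*
$$\mathbb E\,U(\phi(YW))\le U(Y).$$
*If $U(Y)\le1/100$, then also*
$$\mathbb E\sqrt{U(\phi(YW))}\le\Big(1-\frac1{80d}\Big)\sqrt{U(Y)}.$$

At infinite width, the first inequality is an instance of Slepian's inequality [15]. Our finite-width proof uses the idea of supermodular comparison [16].

**Theorem 6.2** (Collapse takes $O(d\log d)$ layers.) *There is $c=c(n,\alpha)>0$ such that, for all widths, inputs, aggregations and depths,*
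$$\mathbb E\,\Theta(X_l)\le2\pi e^{-cl/d},\qquad \mathbb P(T>l)\le\frac{3d^2}{c}\,e^{-cl/d}.$$
*There is a constant $C_\alpha$, depending only on $\alpha$, such that $c=1/160$ works whenever $d\ge C_\alpha\log^2n$.*

For $\alpha>0$, the order $l/d$ of the exponent in the angle bound is optimal (Appendix A.9). Since locking occurs early, we also obtain the rate in (5) at finite depth, up to a polynomial factor.

**Theorem 6.3** (Over-smoothing at finite depth.) *Let $d\ge C_\alpha\log^2n$, let $A_k=A$ be symmetric and primitive, and let $v^TX_0\ne0$. For each $l$ and $\delta\in(0,1)$, with probability at least $1-\delta-le^{-d/160}$, we have $X_l\ne0$ and*
$$\mu(X_l)\le\Big(\frac d\delta\Big)^{C}\Big(\frac{|\lambda_2|}{\lambda_1}\Big)^{l}\,\frac{\|JX_0\|_F}{\|v^TX_0\|}.$$
*Here $C$ is an absolute constant.*

The required width does not depend on the spectral gap, and the bound applies up to depths exponential in $d$. The constants in this section are large and have not been optimized.

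## 7 Conclusion

Rectifier activations do not protect a randomly initialized graph convolution from rank collapse. After finitely many layers they treat all nodes alike. For leaky ReLU, the spectrum of the aggregation and the exponents $\gamma_i$ then determine every asymptotic rate. For ReLU, we obtain finite-depth upper bounds.

Our results concern bias-free networks with independent weights. They do not cover trained weights, signed aggregations, attention scores that reuse the current $W_k$, or the sums of Kronecker products proposed in [1]. Determining which of these models lock is a natural next step.

## A Mathematical Details

### A.1 Basic Facts

**Small balls.** For a unit vector $y$ and a column $w$ of $W$, the variable $y\cdot w$ has density at most $\sqrt d\,\sup f$, since some $|y_i|\ge1/\sqrt d$.

The row norms of $W^{-1}$ are the reciprocal distances from each column of $W$ to the span of the others. Each distance has the form $|y\cdot w|$ with $y$ independent of $w$. Hence $\mathbb E\log^+\|B^{\pm1}\|<\infty$ for $\alpha>0$. In this case $B$ also has a density, which is positive near the origin.

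**Random products** [17, 18]. Let $B_0,B_1,\dots$ be i.i.d. invertible matrices with $\mathbb E\log^+\|B_0^{\pm1}\|<\infty$. Suppose that their support has non-empty interior, so that it is Zariski dense. Put $Q_m=B_0\cdots B_{m-1}$. There are constants $\gamma_1>\dots>\gamma_d$ such that, almost surely:

- $\frac1m\log\sigma_i(Q_m)\to\gamma_i$ for each $i$;
- the top left singular vector of $Q_m$ converges up to sign to a unit vector $u_\infty$;
- $u_\infty^\perp$ is the *slow hyperplane* $\{x:\limsup\frac1m\log\|xQ_m\|<\gamma_1\}$.

**Matrix powers** [19]. Every square matrix satisfies $\sigma_i(A^m)^{1/m}\to|\lambda_i|$.

**Concentration** [20, 21]. We use three standard bounds.

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It falls $t$ below its mean with probability at most $e^{-t^2/(2L^2)}$.
- Consider $d$ i.i.d. non-negative variables, each bounded by the square of an $N(0,s^2)$ variable. For $\eta\le1$, their average deviates from its mean by more than $\eta s^2/2$ with probability at most $2e^{-c_1\eta^2d}$, where $c_1>0$ is absolute (Bernstein's inequality).
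- An average of $d$ i.i.d. non-negative variables with mean $1$ and second moment at most $K$ is below $1/2$ with probability at most $e^{-d/(8K)}$.

### A.2 Proof of Lemma 4.1

Condition on $\mathcal G_k=\sigma(\mathcal F_k,S_0,\dots,S_k)$. Since $f$ is even, $W'=W_kS_{k+1}$ has the law of $W$ and is independent of $S_{k+1}$. The entries of $x_kW'$ are almost surely non-zero. Given $W'$, the signs of $x_kW_k=x_kW'S_{k+1}$ are therefore independent and uniform.

Thus $D_k$ has the law of $D$ and is independent of $W'$. It follows that $B_k=(S_kW')D_k$ has the law of $B$, conditionally on $\mathcal G_k$. As $B_k$ is $\mathcal G_{k+1}$-measurable, the independence claims follow.

In a locked layer, the non-zero entries of each column of $A_kX_kW_k$ have the sign of the corresponding entry of $x_kW_k$. Hence $X_{k+1}=A_kX_kW_kD_k$, which is (3). ∎

### A.3 Proof of Lemma 4.2

Positive scaling preserves cones, so we may assume that $f$ is bounded away from zero on $[-2,2]$. Choose $\epsilon=\epsilon(n,d)\in(0,1)$ such that any $n$ slabs $\{w:|y\cdot w|<\epsilon\}$ with $\|y\|=1$ cover at most half of the unit ball.

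Condition on $\mathcal F_k$, and let $y$ range over the normalized non-zero rows of $A_kX_k$. Consider the following event for the columns $w_j$ of $W_k$:

- $\|w_1\|\le1$, and $|y\cdot w_1|\ge\epsilon$ for all $y$;
- $\|w_1+w_2\|\le(1-\alpha)\epsilon/2$;
- $\|w_j\|\le1$ for $j\ge3$.

Its probability has a positive lower bound that does not depend on the rows.

The function $\phi$ is 1-Lipschitz and satisfies $\phi(t)+\phi(-t)=(1-\alpha)|t|$. On the event above, $x=\phi(yW_k)$ therefore satisfies $x_1+x_2\ge(1-\alpha)\epsilon/2$ and $\|x\|\le2\sqrt d$. So all rows of $X_{k+1}$, and hence of $A_{k+1}X_{k+1}$, lie in the convex cone
$$\mathcal K=\{x:x_1+x_2\ge\epsilon'\|x\|\},\qquad \epsilon'=\frac{(1-\alpha)\epsilon}{4\sqrt d}.$$

Let $W^*$ have ones in its first two rows and zeros elsewhere. For a unit vector $x\in\mathcal K$,
$$\|\phi(xW_{k+1})-(x_1+x_2)\mathbf 1\|\le\|W_{k+1}-W^*\|,\qquad x_1+x_2\ge\epsilon'.$$
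Thus $\mathcal K$ is mapped into $\mathcal C(\mathbf 1/\sqrt d,r)$ whenever $W_{k+1}$ lies in a fixed small neighborhood of $W^*$. This event has positive probability and is independent of $\mathcal F_{k+1}$. ∎

### A.4 Proof of Theorem 4.3

**A reference trajectory.** Let $e=\mathbf 1/\sqrt d$, $x_0=e$ and $x_{m+1}=\phi(x_mW_m)$. These vectors are almost surely non-zero. Apply Lemma 4.1 to them, and put
$$P_m=W_0D_0\cdots W_{m-1}D_{m-1}=B_0\cdots B_{m-1}S_m.$$
Then $x_m=eP_m$ and $\frac1m\log\sigma_i(P_m)\to\gamma_i$. Let $u_m,q_m$ be top left and right singular vectors of $P_m$, so that $u_m\to u_\infty$ up to sign.

We have $e\cdot u_\infty\ne0$ almost surely. Otherwise $eB_0$ would lie in the slow hyperplane of $B_1,B_2,\dots$. But $eB_0$ has a density and is independent of that hyperplane.

**A cone that is never cut.** Let $w_{m,j}$ be column $j$ of $W_m$, and put $z_{m,j}=P_mw_{m,j}$. The matrix $P_m$ is independent of $W_m$. By the small-ball bound, Chebyshev's inequality and Borel–Cantelli, almost surely
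$$|q_m\cdot w_{m,j}|\ge m^{-2},\qquad \|w_{m,j}\|\le m$$
for all $j$ and all large $m$. Moreover,
$$\|z_{m,j}-\sigma_1(P_m)(q_m\cdot w_{m,j})u_m\|\le\sigma_2(P_m)\|w_{m,j}\|.$$
Since $\gamma_2<\gamma_1$, the direction of $z_{m,j}$ converges to $u_\infty$ up to sign. Each $e\cdot z_{m,j}=x_m\cdot w_{m,j}$ is almost surely non-zero. Consequently,
$$\rho:=\inf_{m,j}\frac{|e\cdot z_{m,j}|}{\|z_{m,j}\|}>0\quad\text{almost surely},\qquad |e\cdot u_\infty|\ge\rho.$$

Fix $r\in(0,1/\sqrt d)$ with $\mathbb P(\rho>3r)\ge1/2$. The cone $\mathcal C=\mathcal C(e,r)$ lies in the non-negative orthant. On $\{\rho>3r\}$, every unit vector $y\in\mathcal C$ satisfies
$$\operatorname{sign}(yP_mW_m)=\operatorname{sign}(x_mW_m)\quad\text{for all }m. \tag{6}$$
Choose the sign of $u_m$ so that $e\cdot u_m\ge0$. For large $m$ we then have $e\cdot u_m\ge2r$, and so $y\cdot u_m\ge r$ for all unit vectors $y\in\mathcal C$.

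**Repeated attempts.** Define $\rho_k$ in the same way from $W_k,W_{k+1},\dots$. It has the law of $\rho$ and is independent of $\mathcal F_k$. Let $\mathcal E_k$ be the event that $\rho_k>3r$ and all rows of $X_k$ lie in $\mathcal C$. Put $\mathcal E=\bigcup_k\mathcal E_k$. By Lemma 4.2,
$$\mathbb P(\mathcal E\mid\mathcal F_k)\ge\mathbb P(\mathcal E_{k+2}\mid\mathcal F_k)\ge p/2\quad\text{for all }k.$$
The left side converges to $1_{\mathcal E}$ by Lévy's zero–one law, so $\mathbb P(\mathcal E)=1$.

On $\mathcal E_k$, use the matrices $P_m$ built from $W_k,W_{k+1},\dots$. The rows of every $M_m$ lie in $\mathcal C$, because $\mathcal C$ is a convex cone. If $X_{k+m}=M_mP_m$, the next pre-activation is $M_{m+1}P_mW_{k+m}$. By (6), this layer is locked and $X_{k+m+1}=M_{m+1}P_{m+1}$. Induction completes the proof. ∎

### A.5 Proof of Theorem 5.1

Use the representation in Theorem 4.3, with $q_m$ the right singular vector paired with $u_m$. Let $m$ be large and let $y$ be a non-zero row of $M_m$. The component of $yP_m$ along $q_m$ is at least $r\sigma_1(P_m)\|y\|$. The orthogonal component has norm at most $\sigma_2(P_m)\|y\|$. Hence
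$$\Theta(X_{k+m})\le\frac{2\sigma_2(P_m)}{r\,\sigma_1(P_m)}=e^{(\gamma_2-\gamma_1)m+o(m)}.\qquad∎$$

### A.6 Proof of Theorem 5.2

**Lemma A.1** (A generic factor pairs singular values in order.) *Fix sequences $L_m\in\mathbb R^{n\times a}$ and $N_m\in\mathbb R^{b\times d}$. For Lebesgue-almost every $Y\in\mathbb R^{a\times b}$ and all $i\le\min(n,a,b,d)$,*
$$\sigma_i(L_mYN_m)=\sigma_i(L_m)\,\sigma_i(N_m)\,e^{o(m)}.$$

*Proof.* Write $\pi_i=\sigma_1\cdots\sigma_i$. This is the norm of the $i$-th exterior power, so it is submultiplicative. Let the columns of $E_m$ be the first $i$ right singular vectors of $L_m$, and those of $F_m$ the first $i$ left singular vectors of $N_m$. Compressing to the leading singular subspaces gives the lower bound in
$$|\det(E_m^TYF_m)|\,\pi_i(L_m)\pi_i(N_m)\le\pi_i(L_mYN_m)\le\|Y\|^i\,\pi_i(L_m)\pi_i(N_m).$$

The set $\{Y:\|Y\|_F\le K,\ |\det(E_m^TYF_m)|\le t\}$ has measure at most $C't^{1/i}$, with $C'$ independent of $m$ and $t$. Indeed, by orthogonal invariance we may take the determinant to be the leading $i\times i$ minor. Its modulus is the product of the distances from each column to the span of the preceding ones. One of these distances must be at most $t^{1/i}$, and Fubini's theorem gives the bound.

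Apply Borel–Cantelli with $t=e^{-\epsilon m}$, for all rational $\epsilon>0$ and integers $K$. For almost every $Y$, this gives $\pi_i(L_mYN_m)=\pi_i(L_m)\pi_i(N_m)e^{o(m)}$. If $\sigma_i(L_m)\sigma_i(N_m)>0$, divide by the same identity for $i-1$. Otherwise both sides of the claim vanish. ∎

**Reduction to matrix powers.** Fix $k$. On $\{T\le k\}$, equation (3) gives
$$X_{k+m}S_{k+m}=(A^mX_kS_k)\;B_k\;(B_{k+1}\cdots B_{k+m-1}).$$
The right side is defined on the whole probability space. There, $B_k$ has a density and is independent of the pair of outer sequences. We apply Lemma A.1 conditionally on those sequences, and only afterwards restrict to $\{T\le k\}$. Thus, almost surely, for all $k\ge T$,
$$\sigma_i(X_{k+m})=\sigma_i(A^mX_k)\,e^{\gamma_im+o(m)}. \tag{7}$$
For primitive $A$, the same argument gives
$$\|JX_{k+m}\|=\|JA^mX_k\|\,e^{\gamma_1m+o(m)}. \tag{8}$$

**Upper bounds.** Since $T<\infty$ and $\sigma_i(A^mX_k)\le\sigma_i(A^m)\|X_k\|$, the upper bound in (4) follows from (7) and [19].

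Let $A$ be primitive and take $k=T+1$. If $X_k=0$, the upper bound in (5) is trivial. Otherwise $X_k$ has a non-zero column, and this column is unmixed. A positive left Perron vector $\tilde v$ then satisfies $\tilde v^TA^mX_k=\lambda_1^m\tilde v^TX_k\ne0$. Hence $\|A^mX_k\|^{1/m}\to\lambda_1$.

Since $JAv=0$, we have $JA^m=(JA)^m$. The eigenvalues of $JA$ are $0,\lambda_2,\dots,\lambda_n$, so $\|JA^m\|^{1/m}\to|\lambda_2|$. Dividing (8) by (7) for $i=1$ gives the upper bound in (5).

**Equality.** Let $\mathcal N$ be the set of $Y\in\mathbb R^{n\times d}$ for which one of the limits
$$\sigma_i(A^mY)^{1/m}\to|\lambda_i|,\qquad \|JA^mY\|^{1/m}\to|\lambda_2|$$
fails, where the second is required only for primitive $A$. This Borel set is null by Lemma A.1 with $N_m=I$. It suffices to show that, for almost every $X_0$, almost surely no $X_k$ lies in $\mathcal N$.

Write $A=\Gamma A'\Gamma^{-1}$, taking $\Gamma=I$ and $A'=A$ in the invertible case. Let $\Pi$ be the orthogonal projection onto the range of $A'$. In both cases, $A'=\Pi A'\Pi$, and $A'$ is invertible on its range. Put
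$$\mathcal R=\{Y\in\mathbb R^{n\times d}:\Pi Y=Y\},\qquad Y_k=\Pi\Gamma^{-1}X_k.$$
Whether $X_k\in\mathcal N$ depends only on $AX_k=\Gamma A'Y_k$. By Fubini's theorem, it is therefore equivalent to $Y_k\in\mathcal N'$ for a set $\mathcal N'$ that is null in $\mathcal R$.

The activation commutes with $\Gamma$, so $Y_{k+1}=\Pi\phi(A'Y_kW_k)$. Fix invertible weights. Then $Y\mapsto A'YW_k$ is a linear automorphism of $\mathcal R$. For $Y,Y'\in\mathcal R$,
$$\langle\Pi\phi(Y)-\Pi\phi(Y'),Y-Y'\rangle_F=\langle\phi(Y)-\phi(Y'),Y-Y'\rangle_F\ge\alpha\|Y-Y'\|_F^2.$$
So $\Pi\phi$ is injective on $\mathcal R$, with a Lipschitz inverse on its image. The same holds for the map $Y_0\mapsto Y_k$. Lipschitz maps between subsets of $\mathcal R$ send null sets to null sets, so the preimage of $\mathcal N'$ is null. A union over $k$ and Fubini's theorem over inputs and weights complete the proof. ∎

### A.7 Proof of Proposition 5.3

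Use Theorem 4.3. We may assume $X_k\ne0$. For large $m$,
$$\|X_{k+m}\|_F\ge\|P_m\|\,\|M_mu_m\|\ge r\|P_m\|\,\|M_m\|_F,\qquad \|JX_{k+m}\|_F\le\|P_m\|\,\|JM_m\|_F.$$
Hence $\mu(X_{k+m})\le\mu(M_m)/r$.

A product of $s$ consecutive aggregations is row-stochastic with all entries at least $\epsilon^s$. It multiplies the difference between the largest and smallest entry of a vector by at most $1-n\epsilon^s$. Thus $\|JM_m\|_F=O((1-n\epsilon^s)^{m/s})$.

Since $X_k\ge0$, some column of $M_s$ is entrywise positive. Its smallest entry never decreases afterwards, so $\|M_m\|_F$ is bounded away from zero. ∎

### A.8 Proof of Proposition 6.1

From here on, the weights have variance one, since their scale can be absorbed into $Y$ or $A_k$. We may assume $Y\ne0$, and we abbreviate $U=U(Y)$.

**Comparison with independent slopes.** Let $h(a)$ be the indicator that $a$ is mixed. For the entrywise maximum $\vee$ and minimum $\wedge$,
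$$h(a\vee b)+h(a\wedge b)\le h(a)+h(b). \tag{9}$$
This is trivial if both vectors are mixed. If $a\ge0$, then $a\vee b$ is unmixed, and $a\wedge b$ is unmixed whenever $b$ is. The remaining cases are symmetric.

We have $\phi(z)=z\vee\alpha z$ and $-\phi(-z)=z\wedge\alpha z$. For vectors $y,z$ and any real $t$, (9) therefore gives
$$h(y+t\phi(z))+h(y-t\phi(-z))\le h(y+tz)+h(y+t\alpha z).$$
Fix $Z\in\mathbb R^{n\times d}$ and $g\in\mathbb R^d$, and let $S$ be a uniform diagonal sign matrix. Applying the last inequality to one column of $Z$ at a time yields
$$\mathbb E_S\,h(\phi(ZS)Sg)\le\mathbb E_D\,h(ZDg).$$
Averaging over a standard Gaussian $g$, we obtain
$$\mathbb E_S\,U(\phi(ZS))\le\mathbb E_D\,U(ZD). \tag{10}$$

Let $e$ be a normalized non-zero row of $Y$, let $R=\|eW\|$, and let $w$ be the first column of $W$. Right multiplication by an orthogonal matrix preserves both $R$ and the law of $W$. We use this first with $S$, and then to rotate $Dg$ onto the first coordinate axis. The case $Dg=0$ contributes zero. With (10), this gives
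$$\mathbb E[U(\phi(YW))\mid R]\le\mathbb E[h(YWDg)\mid R]\le u:=\mathbb E[h(Yw)\mid R].$$
Since $\mathbb Eu=U$, the first claim follows.

For the second claim, conditional Jensen reduces the problem to bounding $s:=\mathbb E\sqrt u$. We may assume $0<U\le1/100$. We show that $u$ fluctuates by bounding its correlation with $R^2$.

**The event of being mixed.** Since $\Theta(Y)\le\pi/100$, the non-zero rows of $Y$ are positive multiples of vectors $e+b_i$ with $b_i\perp e$. One $b_i$ is zero, and
$$\beta:=\max_i\|b_i\|\le\tan(\pi/100)<0.032.$$
Put $\zeta=e\cdot w$ and $\xi=\max_i(-\operatorname{sign}\zeta)\,b_i\cdot w\ge0$. The variable $\xi$ is independent of $\zeta$ and has the law of $\max_ib_i\cdot g$. Almost surely, $Yw$ is mixed exactly when $|\zeta|<\xi$.

Let $m=\mathbb E\xi$. Then $m\ge\beta/\sqrt{2\pi}$ and $\operatorname{Var}\xi\le\beta^2$, so $\mathbb E\xi^2\le8m^2$. A median $t$ of $\xi$ satisfies $\frac12\mathbb P(|\zeta|<t)\le U\le1/100$, which forces $t\le0.03$. Mean and median differ by at most the standard deviation, so $m\le0.062<1/16$. With $\kappa=\sqrt{2/\pi}$, we also have $U\le\kappa m$.

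**Correlation with $R^2$.** Let $H=d-R^2$. It is the sum of $1-\zeta^2$ and a centered variable of variance $2(d-1)$ that is independent of $w$. Integrating over $\zeta$ and using $e^{-x^2/2}\ge1-x$ for $x\ge0$,
$$\mathbb E[uH]=\mathbb E[(1-\zeta^2)1_{|\zeta|<\xi}]=\kappa\,\mathbb E[\xi e^{-\xi^2/2}]\ge\kappa(m-8m^2)\ge U/2.$$
Conditioning on $|\zeta|<x$ can only decrease the fourth moment of $\zeta$. Hence
$$\mathbb E[uH^2]\le\mathbb E[(1+\zeta^4)1_{|\zeta|<\xi}]+2(d-1)U\le(2d+2)U\le3dU.$$
Finally, $\mathbb EH=0$, $\mathbb EH^2=2d$ and $s^2\le U$. By the Cauchy–Schwarz and triangle inequalities,
$$\frac U2\le\mathbb E\big[(\sqrt u-s)(\sqrt u+s)H\big]\le\sqrt{U-s^2}\,\big(\sqrt{3dU}+\sqrt{2dU}\big)\le\sqrt{10dU(U-s^2)}.$$
Therefore $s^2\le(1-\frac1{40d})U$, and so $s\le(1-\frac1{80d})\sqrt U$. ∎

### A.9 Proof of Theorem 6.2

**Reaching a small value of $U$.** We first find $L\le d$ and $p=p(n,\alpha)>0$ such that
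$$\mathbb P\big(U(X_{k+L})\le1/400\mid\mathcal F_k\big)\ge p\quad\text{for all }k, \tag{11}$$
with $p=1/2$ available when $d\ge C_\alpha\log^2n$.

Let $t=1/800$ and $r_0=t/\sqrt{2\log(1600n)}$. Suppose that the rows of $X$ lie in $\mathcal C(e,r_0)$. Then $Xg$ can be mixed only if $|e\cdot g|\le t$, or if $|(y-e)\cdot g|\ge t$ for some normalized row $y$. Hence
$$U(X)\le t+2ne^{-t^2/(2r_0^2)}=1/400.$$
It is therefore enough to reach a cone of radius $r_0$.

Consider first large $d$. For a unit vector $y$, the sum of the entries of $\phi(yW)$ has mean $(1-\alpha)d/\sqrt{2\pi}$ and is $\sqrt d$-Lipschitz in $yW$. So one layer puts all rows in the half-space $\mathcal C(\mathbf 1/\sqrt d,\sqrt2)$, except with probability $ne^{-(1-\alpha)^2d/(4\pi)}$.

Put $\nu=(1+\alpha^2)/2$ and $b=(1-\alpha)^2/(5\pi)$. Let $y,e$ be unit vectors at angle $\vartheta\le\pi/2$ and distance $s\le\vartheta$. The arc-cosine formula [22] states that
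$$\mathbb E[(y\cdot g)_+(e\cdot g)_+]=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{2\pi}.$$
Writing $\phi(x)=\alpha x+(1-\alpha)x_+$, we get $\mathbb E\phi(y\cdot g)^2=\nu$ and
$$\mathbb E\big(\phi(y\cdot g)-\phi(e\cdot g)\big)^2=\nu s^2-\frac{(1-\alpha)^2}{\pi}(\sin\vartheta-\vartheta\cos\vartheta)\le\nu s^2(1-bs).$$
Here we used $\sin\vartheta-\vartheta\cos\vartheta=\int_0^\vartheta x\sin x\,dx\ge\vartheta^3/5$.

Suppose that the rows of $X_j$ lie in $\mathcal C(e,r)$, where $r\in[r_0,\sqrt2]$ and $e$ is $\mathcal F_j$-measurable. Then so do the rows of $A_jX_j$. Let $\eta=br_0/4$. By Bernstein's inequality, except with conditional probability $6ne^{-c_1\eta^2d}$, every normalized non-zero row $y$ of $A_jX_j$ satisfies
$$\|\phi(yW_j)\|^2,\ \|\phi(eW_j)\|^2\ge(1-\eta)\nu d,\qquad \|\phi(yW_j)-\phi(eW_j)\|^2\le\nu d\,s^2(1-bs+\eta),$$
where $s=\|y-e\|\le r$.

The squared distance between the normalizations of two vectors $x,x'$ is at most $\|x-x'\|^2/(\|x\|\|x'\|)$. Also, $s^2(1-bs+\eta)$ is increasing on $[0,\sqrt2]$. The normalized images of $y$ and $e$ thus have squared distance at most
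$$r^2\,\frac{1-br+\eta}{1-\eta}\le r^2\,\frac{1-3\eta}{1-\eta}\le(1-\eta)^2r^2.$$
So the rows of $X_{j+1}$ lie in a cone of radius $(1-\eta)r$ around the direction of $\phi(eW_j)$.

Including the first layer, radius $r_0$ is reached after
$$L=1+\lceil\eta^{-1}\log(\sqrt2/r_0)\rceil=O_\alpha(\log n)$$
layers. Since $\eta^{-2}=O_\alpha(\log n)$, we can choose $C_\alpha$ such that $d\ge C_\alpha\log^2n$ implies $d\ge\max(L,3)$ and a total failure probability of at most $1/2$.

For given $n$ and $\alpha$, only finitely many widths remain. For these, Lemma 4.2 gives (11) with $L=2$.

**Exponential decay.** Let $V_k=\min(1,10\sqrt{U(X_k)})$ and $\theta=1-1/(80d)$. By Proposition 6.1, the inequality $U(A_kX_k)\le U(X_k)$ and concavity, $V_k$ is a supermartingale. Moreover,
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le\theta V_k\ \text{ on }\{V_k<1\},\qquad \mathbb E[V_{k+L}\mid\mathcal F_k]\le1-p/2,$$
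where the second bound follows from (11).

Fix $k$. Let $\tau$ be the first $j\in\{0,\dots,d-1\}$ with $V_{k+j}=1$, and let $\tau=d$ if there is none. Optional stopping gives $\mathbb E[\theta^{-\tau}V_{k+\tau}]\le\mathbb EV_k$.

The conditional mean $\mathbb E[V_{k+2d}\mid\mathcal F_{k+\tau}]$ is at most $(1-p/2)V_{k+\tau}$ on $\{\tau<d\}$, and at most $V_{k+\tau}$ on $\{\tau=d\}$. In both cases it is at most $q\,\theta^{-\tau}V_{k+\tau}$, where $q=\max(1-p/2,e^{-1/80})$. Hence $\mathbb EV_{k+2d}\le q\,\mathbb EV_k$, and
$$\mathbb E\,U(X_l)\le\mathbb EV_l\le q^{\lfloor l/(2d)\rfloor}\le2e^{-cl/d},\qquad c=-\tfrac12\log q.$$
For $p=1/2$, this is $c=1/160$.

The angle bound follows from $\Theta\le\pi U$. Layer $k$ fails to be locked with probability at most $d\,\mathbb E\,U(X_k)$. Summing over $k\ge l$,
$$\mathbb P(T>l)\le2d(1+d/c)e^{-cl/d}\le(3d^2/c)e^{-cl/d}.\qquad∎$$

**Optimality of the exponent.** Let $\alpha>0$ and $A=I$. By (2), (4) and Theorem 5.1, $\Theta(X_l)^{1/l}\to e^{\gamma_2-\gamma_1}$ almost surely for almost every input. It remains to see that $\gamma_1-\gamma_2=O_\alpha(1/d)$.

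Let $b_1,b_2$ be the first two rows of $B$. The law of $B$ is invariant under left rotations, so Newman's formula [23] gives $\gamma_1=\mathbb E\log\|b_1\|$ and $\gamma_2=\mathbb E\log\operatorname{dist}(b_2,\mathbb Rb_1)$. Therefore
$$\gamma_1-\gamma_2=-\mathbb E\log\sin\angle(b_1,b_2)\le\tfrac12\,\mathbb E\cot^2\angle(b_1,b_2).$$
Given $b_1$ and $D$, the component of $b_2$ along $b_1$ is centered Gaussian with variance at most one. The distance from $b_2$ to $\mathbb Rb_1$ is at least $\alpha$ times a $\chi_{d-1}$ variable. Cauchy–Schwarz gives $\gamma_1-\gamma_2\le1/(\alpha^2(d-5))$ for $d\ge6$.

### A.10 Proof of Theorem 6.3

By homogeneity, assume $\lambda_1=1$. Put
$$\lambda=|\lambda_2|,\qquad \nu=\frac{1+\alpha^2}2,\qquad a_k=\|v^TX_k\|^2,\qquad b_k=\|JX_k\|_F^2.$$
We use moment bounds, in the spirit of [8], for the first $O(d\log(d/\delta))$ layers, and locking afterwards.

**One layer.** Condition on $\mathcal F_k$ and let $z=AX_kg$. Write
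$$F=v\cdot\phi(z)=F_1+F_2,\qquad F_1=\tfrac{1+\alpha}2\,v\cdot z,\qquad F_2=\tfrac{1-\alpha}2\,v\cdot|z|.$$
Symmetry gives $\mathbb EF_1F_2=0$. Since $v\cdot|z|\ge|v\cdot z|$, we obtain $\mathbb EF^2\ge\nu a_k$. Also $\mathbb E\|\phi(z)\|^2=\nu\|AX_k\|_F^2\le\nu(a_k+\lambda^2b_k)$. Subtracting and summing over the $d$ columns,
$$\mathbb E[b_{k+1}\mid\mathcal F_k]\le\nu d\,\lambda^2b_k. \tag{12}$$

The variable $F_1$ is Gaussian, and the triangle inequality gives $\|F_2\|_{L^4}\le3^{1/4}\sqrt{\pi/2}\;\mathbb EF_2$. Therefore
$$\mathbb EF^4\le3(1+\pi/2)^2(\mathbb EF^2)^2\le20(\mathbb EF^2)^2.$$
If $a_k>0$, let $\omega_k=a_{k+1}/(d\,\mathbb EF^2)$, so that $a_{k+1}\ge\nu d\,\omega_ka_k$. Conditionally, $\omega_k$ has mean $1$ and variance at most $20/d$, and $\mathbb P(\omega_k<1/2)\le e^{-d/160}$. The inequality $x^{-1}1_{x\ge1/2}\le2-x+2(x-1)^2$ yields
$$\mathbb E[\omega_k^{-1}1_{\omega_k\ge1/2}\mid\mathcal F_k]\le1+40/d. \tag{13}$$

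**Before locking.** Let $G_j$ be the event that $\omega_0,\dots,\omega_{j-1}\ge1/2$. On $G_j$ we have $a_j>0$, and $\mathbb P(G_l^c)\le le^{-d/160}$. Iterating (12) and (13),
$$\mathbb Eb_k\le(\nu d)^k\lambda^{2k}b_0,\qquad \mathbb E[1_{G_k}/a_k]\le(\nu d)^{-k}e^{40k/d}/a_0.$$
Put $\delta'=\delta/4$ and $k=\min\{l,\lceil160d\log(480d^2/\delta')\rceil\}$. By Markov's inequality, on $G_l$ and outside an event of probability $2\delta'$,
$$\sqrt{b_k/a_k}\le\frac{e^{20k/d}}{\delta'}\,\lambda^k\sqrt{b_0/a_0}. \tag{14}$$
The prefactor is at most an absolute power of $d/\delta$. Since $\mu(X_l)\le\sqrt{b_l/a_l}$, this proves the theorem when $k=l$.

**After locking.** If $k<l$, Theorem 6.2 gives $\mathbb P(T>k)\le\delta'$. On $\{T\le k\}$,
$$X_lS_l=A^{l-k}X_kS_kQ,\qquad Q=B_k\cdots B_{l-1}.$$
Without conditioning on $T$, the matrix $Q$ is independent of $X_kS_k$, and its law is invariant under left rotations. For $d\ge3$, a coordinate of a uniform unit vector has modulus below $t$ with probability at most $t\sqrt d$. Projecting onto a top left singular vector of $Q$ therefore gives
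$$\sqrt{a_k}\,\|Q\|\,\frac{\delta'}{\sqrt d}\le\|v^TX_kS_kQ\|$$
outside an event of probability $\delta'$.

On $G_l\cap\{T\le k\}$, the right side equals $\sqrt{a_l}>0$, so $Q\ne0$. We also have $\sqrt{b_l}\le\lambda^{l-k}\sqrt{b_k}\,\|Q\|$. Hence
$$\mu(X_l)\le\sqrt{b_l/a_l}\le\frac{\sqrt d}{\delta'}\,\lambda^{l-k}\sqrt{b_k/a_k}.$$
Together with (14), this proves the bound. The excluded events have total probability at most $\delta+le^{-d/160}$. ∎
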